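\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{The logistic finite-queue model: a short proof of its theoretical properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The logistic queue model describes a network buffer by a scalar differential equation. Coltraro, Ruiz and Velasco showed that, for a continuous nonnegative inflow, its finite-queue version has a unique global nonnegative solution, is first-in first-out (FIFO), and empties exponentially fast when the inflow is below the service rate. They also showed that, for a bounded inflow and a suitable logistic cutoff, a queue that starts below its capacity never exceeds it. We give a short, self-contained proof of all four statements. Along any solution, the quantity $e^{\alpha q}-1$, where $q$ is the queue size and $\alpha$ is the model parameter, satisfies a linear equation. Positivity and exponential emptying are read off from one integrating factor, and the FIFO property and the capacity bound each follow from the sign of one derivative. For an infinite queue, the same computation solves the model explicitly.
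\end{abstract}

\end{frontmatter}

\section{Introduction}

Fluid models of communication networks replace individual packets by rates, so that simulating a buffer amounts to integrating an ordinary differential equation (ODE). The logistic queue model is of this kind. It was introduced in the traffic analysis method CURSA-SQ \cite{Ru18}, and Coltraro, Ruiz and Velasco \cite{CRV} later studied it mathematically and used it in a digital twin of a network.

\medskip

Such a model is useful only if its solutions behave like queues. The main theorem of \cite{CRV}, Theorem 5.1 there, says that this is so when the buffer is finite and the inflow is continuous and nonnegative. The solution is unique, global and nonnegative; it decays exponentially if the inflow is below the service rate; entities leave in their order of arrival; and, for a bounded inflow and a suitable cutoff, a queue that starts below capacity does not overflow.

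\medskip

In this paper we prove that theorem in about one page. Apart from calculus, we use only the basic existence theorem for ODEs.

\section{Related work}

The logistic model is a regularization of Vickrey's point queue \cite{Vi69}, whose right-hand side is discontinuous in the queue size. Han, Friesz and Yao \cite{HFY} solved Vickrey's model explicitly. Jin \cite{Jin} treated a family of point queues with finite storage, together with regularizations different from the logistic one. He derived their confinement between zero and the capacity from the sign of the derivative at these two levels.

\medskip

The only earlier proof of the theorem that we know is that of \cite{CRV}. It begins with three propositions on the infinite queue. Positivity is obtained by contradicting uniqueness at a zero of the solution. Decay is obtained by bounding $1-e^{-\alpha q}$ by a rational function, dividing by $q$ and separating variables. FIFO is obtained from the mean value theorem and three cases. These arguments are then invoked again for the finite queue, and a second contradiction gives the capacity bound. Both contradictions take the solution to be strictly monotone near a crossing time, which is not automatic for a $C^1$ function.

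\medskip

We keep two ideas from \cite{CRV}: the estimate $q'\le X$, which prevents blow-up, and the choice of a cutoff that reduces the inflow to at most the service rate when the buffer is full. Our other tools are classical. The exponential substitution is the usual way to linearize an equation of the form $y'=a(t)+b(t)e^{-\alpha y}$. Logarithms of integrals of exponentials, like the one it produces in Section \ref{sec:extensions}, appear as queue lengths in the work of O'Connell and Yor \cite{OY}. Differentiating the square of a positive part is an elementary instance of Stampacchia's truncation method, see \cite{Br}.

\subsection{Contributions}

Our contribution is the proof. Its main observation is that the substitution $z=e^{\alpha q}-1$ gives one linear equation, valid whether or not the server is overloaded. Only signs and bounds of its coefficients are needed, so it does not matter that they depend on the solution. This lets us treat the finite queue directly, with no preliminary propositions, no crossing times and no separation of variables. The proof also shows that exponential emptying of the finite queue needs no gap between the inflow and the service rate.

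\subsection{Organization}

Section \ref{sec:model} recalls the model. Section \ref{sec:proofs} states and proves the theorem. Section \ref{sec:extensions} applies the same proof to the infinite queue, and Section \ref{sec:conclusions} concludes.

\subsection{Notations}

We follow the notation of \cite{CRV}.
\begin{enumerate}
\item[-] \textit{Inflow}: a continuous function $X:[t_0,+\infty)\to[0,+\infty)$.
\item[-] \textit{Queue size}: $q(t)$, with initial value $q_0\ge0$.
\item[-] \textit{Service rate and capacity}: constants $\mu>0$ and $k>0$.
\item[-] \textit{Model parameter}: a constant $\alpha>0$. Its particular value in \cite{CRV} plays no role here.
\item[-] \textit{Exit time} of an entity arriving at $t$: $\Lambda(t)=t+q(t)/\mu$.
\item[-] \textit{Positive and negative parts}: $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, so that $x+x^-=x^+$.
\end{enumerate}

\section{The logistic finite-queue model}\label{sec:model}

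An ideal buffer multiplies the inflow by the step function $H$, equal to $1$ on $(-\infty,k]$ and to $0$ on $(k,+\infty)$. The model replaces $H$ by the logistic cutoff
\begin{equation*}
H_n(x)=\frac{1}{1+c\,e^{n(x-k)}},\qquad c=\frac1{H_0}-1,
\end{equation*}
where $n>0$ and $0<H_0<1$. This function is smooth and decreasing, takes values in $(0,1)$, and satisfies $H_n(k)=H_0$. The restriction $H_0<1$ is implicit in \cite{CRV}: the formula has a pole if $H_0>1$, and it gives the infinite queue of Section \ref{sec:extensions} if $H_0=1$.

\begin{defn}[\textbf{Logistic finite-queue model} \cite{CRV}]
\em With $\hat X(q,t)=H_n(q)X(t)$, the model is the initial value problem
\begin{equation}\label{model}
q'=\hat X(q,t)-\Big[\mu+e^{-\alpha q}\big(\min\{\mu,\hat X(q,t)\}-\mu\big)\Big],\qquad q(t_0)=q_0.
\end{equation}
\end{defn}

We use the Cauchy--Lipschitz theorem in the following form \cite[Chapter 2]{Te}. \textit{If $f:[t_0,+\infty)\times\mathbb R\to\mathbb R$ is continuous, and Lipschitz in its second variable on each compact set, then $q'=f(t,q)$, $q(t_0)=q_0$ has a unique maximal $C^1$ solution on an interval $[t_0,T)$, and this solution is unbounded if $T<+\infty$.} The theorem applies to \eqref{model}, because $X$ is continuous, $H_n$ is smooth and $\min\{\mu,\cdot\}$ is Lipschitz.

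\section{Mathematical properties of the finite-queue model}\label{sec:proofs}

The four parts below correspond to those of \cite[Theorem 5.1]{CRV}. As in that paper, positivity allows the queue to be empty. Part 2 covers an inflow with $X(t)<\mu$ at all times, as well as one that eventually stays below a constant smaller than $\mu$.

\begin{thm}\label{main}
Let $X\ge0$ be continuous, $q_0\ge0$, $\mu,\alpha,k,n>0$ and $0<H_0<1$.
\begin{enumerate}
\item[1.] \textbf{Existence, uniqueness and positivity.} Problem \eqref{model} has a unique solution on $[t_0,+\infty)$. It satisfies $q\ge0$, and $q>0$ if $q_0>0$.

\item[2.] \textbf{Exponential emptying.} Suppose that $X(t)\le X_\infty\le\mu$ for all $t\ge t_X$, where $t_X\ge t_0$. Then $\beta=\mu-H_n(0)X_\infty$ is positive and
\begin{equation*}
q(t)\le\frac{e^{\alpha q(t_X)}-1}{\alpha}\,e^{-\alpha\beta(t-t_X)}\qquad\text{for all }t\ge t_X.
\end{equation*}

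\item[3.] \textbf{FIFO.} If $t_0\le t<s$, then $\Lambda(t)<\Lambda(s)$.

\item[4.] \textbf{Capacity.} Suppose that $q_0\le k$ and $X\le M_X$ for some $M_X>0$, and choose $H_0\in(0,1)$ with $H_0M_X\le\mu$. Then, for every $n>0$, we have $q(t)\le k$ for all $t\ge t_0$. Moreover, with this $H_0$ fixed, $\|H_n-H\|_{L^2(\mathbb R)}\to0$ as $n\to+\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $q$ be the maximal solution, defined on $[t_0,T)$, and put
\begin{equation*}
v(t)=H_n(q(t))X(t)-\mu,\qquad V(t)=\int_{t_0}^tv(s)\,ds,\qquad z(t)=e^{\alpha q(t)}-1.
\end{equation*}
The function $v$ is continuous, $-\mu\le v\le X$, and \eqref{model} reads
\begin{equation}\label{eq:q}
q'=v+e^{-\alpha q}\,v^-.
\end{equation}
Hence $z'=\alpha\big((z+1)v+v^-\big)=\alpha vz+\alpha v^+$, that is,
\begin{equation}\label{eq:z}
\big(z\,e^{-\alpha V}\big)'=\alpha\,v^+e^{-\alpha V}.
\end{equation}

\smallskip\noindent\textit{Part 1.} By \eqref{eq:z}, $ze^{-\alpha V}$ is nondecreasing. It has the same sign as $q$, so $q\ge0$, and $q>0$ if $q_0>0$. Thus $e^{-\alpha q}\le1$, and \eqref{eq:q} gives
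\begin{equation}\label{eq:upper}
q'\le v^+\le X.
\end{equation}
Therefore $0\le q(t)\le q_0+\int_{t_0}^tX(s)\,ds$, and $T=+\infty$.

\smallskip\noindent\textit{Part 2.} We have $\beta>0$ because $H_n(0)<1$. For $t\ge t_X$, the inequality $H_n(q)\le H_n(0)$ gives $v\le-\beta$. So the right-hand side of \eqref{eq:z} vanishes there, and
\begin{equation}\label{eq:decay}
\alpha q(t)\le z(t)=z(t_X)\,e^{\alpha(V(t)-V(t_X))}\le z(t_X)\,e^{-\alpha\beta(t-t_X)}.
\end{equation}

\smallskip\noindent\textit{Part 3.} Since $\mu+v\ge0$ and $e^{-\alpha q}\le1$, equation \eqref{eq:q} gives
\begin{equation*}
\mu\Lambda'=(\mu+v)+e^{-\alpha q}v^-\ge e^{-\alpha q}(\mu+v^+)>0.
\end{equation*}

\smallskip\noindent\textit{Part 4.} Whenever $q>k$ we have $v\le H_0M_X-\mu\le0$, so $q'\le0$ by \eqref{eq:upper}. The $C^1$ function $w=\big((q-k)^+\big)^2$ therefore satisfies $w'=2(q-k)^+q'\le0$. As $w\ge0$ and $w(t_0)=0$, it vanishes identically, which means $q\le k$. Finally, $|H_n(x)-H(x)|\le\max\{c,1/c\}\,e^{-n|x-k|}$ by the formula for $H_n$, so
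\begin{equation*}
\|H_n-H\|_{L^2(\mathbb R)}^2\le\frac{\max\{c,1/c\}^2}{n}\longrightarrow0.\qedhere
\end{equation*}
\end{proof}

The proof is complete. The next three remarks compare its estimates with those of \cite{CRV}.

\begin{rem}[Emptying time]
In the setting of Part 2, write $q_X=q(t_X)$ and let $0<\epsilon\le q_X$. By \eqref{eq:decay}, $q(t)\le\epsilon$ for all $t\ge t_X+\tau$, where
\begin{equation}\label{eq:time}
\tau=\frac1{\alpha\beta}\log\frac{e^{\alpha q_X}-1}{e^{\alpha\epsilon}-1}
\le\frac{q_X-\epsilon}{\beta}+\frac1{\alpha\beta}\log\frac{q_X}{\epsilon}.
\end{equation}
The inequality holds because $(1-e^{-\alpha x})/x$ is decreasing for $x>0$. When $X_\infty<\mu$, the right-hand side with $\beta$ replaced by $\mu-X_\infty$ is the bound of \cite[Section 4]{CRV}. Since $\beta\ge\mu-X_\infty$, the shorter proof loses nothing in this estimate.
\end{rem}

\begin{rem}[Choice of $H_0$]
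Part 4 includes the value $H_0=\mu/M_X$ used in \cite{CRV} when $M_X>\mu$, and it allows every $H_0\in(0,1)$ when $M_X\le\mu$. The condition $H_0M_X\le\mu$ cannot be weakened. If it fails and $X\equiv M_X$, then $q'=v\ge H_0M_X-\mu>0$ as long as $q\le k$, so the queue exceeds $k$ in finite time.
\end{rem}

\begin{rem}[The $L^2$ constant]
The bound $\|H_n-H\|_{L^2}^2\le1/n$ in \cite{CRV} is derived from a symmetry of $H_n$ that holds only for $H_0=1/2$. For general $H_0$, substituting $h=H_n(x)$ and using $H_n'=-nH_n(1-H_n)$ gives
\begin{align*}
\|H_n-H\|_{L^2}^2&=\frac1n\left(\int_0^{H_0}\frac{h}{1-h}\,dh+\int_{H_0}^1\frac{1-h}{h}\,dh\right)\\
&=\frac1n\left(\log\frac1{H_0(1-H_0)}-1\right).
\end{align*}
This exceeds $1/n$ for $H_0=1/10$, for example. The theorem is unaffected, since $H_0$ is chosen before $n$.
\end{rem}

\section{Extension to the infinite queue}\label{sec:extensions}

The basic logistic queue model is \eqref{model} with $H_n$ replaced by the constant $1$. The proofs of Parts 1--3 apply to it unchanged, provided that in Part 2 we assume $X_\infty<\mu$, so that $\beta=\mu-X_\infty$ is positive. This recovers the three propositions of \cite[Section 4]{CRV}.

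\medskip

In this case $v=X-\mu$ and its integral $V$ do not depend on the solution. Integrating \eqref{eq:z} therefore solves the model:
\begin{equation*}
q(t)=\frac1\alpha\log\left(1+(e^{\alpha q_0}-1)\,e^{\alpha V(t)}+\alpha\int_{t_0}^tv^+(s)\,e^{\alpha(V(t)-V(s))}\,ds\right).
\end{equation*}
If $X\equiv X_\infty<\mu$ from $t_X$ on, the last inequality in \eqref{eq:decay} is an equality. The quantity $\tau$ in \eqref{eq:time} is then exactly the time the infinite queue takes to fall from $q_X$ to $\epsilon$.

\section{Conclusions}\label{sec:conclusions}

We have derived all four parts of the finite-queue theorem of \cite{CRV} from equation \eqref{eq:q} and its linear form \eqref{eq:z}. The linear form gives positivity and, when the inflow is at most the service rate, exponential emptying. Once positivity is known, \eqref{eq:q} gives global existence, the FIFO property and, when $q_0\le k$ and $H_0X\le\mu$, the capacity bound. For an infinite buffer the linear form also gives the solution explicitly.

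\end{document}
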